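# Honest Inference with Few Treated Observations: How Many Controls Are Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many control observations are needed for honest and efficient inference on the average treatment effect on the treated. An interval is honest if it has correct finite-sample coverage whenever the untreated regression function has Hölder smoothness $\beta$ and the propensity odds have smoothness $\gamma\ge0$. With $N_1$ treated observations, $N_0\ge N_1$ controls and $k$ covariates, the shortest honest interval at smooth distributions has expected length of order

$$N_1^{-1/2}+\min\Big\{N_1^{-\frac{2(\beta+\gamma)}{4\gamma+k}},\;N_0^{-\frac{2(\beta+\gamma)}{4\beta+k}}\Big\},$$

up to a logarithmic factor when $k\in\{4\beta,4\gamma\}$. This can be polynomially smaller than the minimax rate. Under the Lipschitz and overlap conditions usual in matching, an honest interval can be efficient at any ratio of controls to treated if $k\le3$. If $k\ge4$, this is possible if and only if $N_0/N_1^{1+k/4}\to\infty$. Our interval bounds its own bias by comparing observations within each group. The same bound gives a sign-changes test that is valid under symmetry with finitely many controls.

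*Keywords:* matching estimators, treatment effects, honest confidence intervals, adaptation, randomization inference

*JEL Codes:* C12; C14; C21

## 1 Introduction

Matching is often used to estimate the average treatment effect on the treated (ATT) when $N_1$ treated observations can be compared with a much larger pool of $N_0$ controls. The supporting theory needs the pool to be so large that imperfect matches do not matter. Suppose there are $k$ continuous covariates and the regression function $\mu_0$ of the untreated outcome is Lipschitz. Abadie and Imbens (2006) (henceforth, AI) show that the bias of nearest-neighbor matching is negligible if $N_0$ grows like $N_1^r$ with $r\ge1$ and $r>k/2$. Ferman (2021) proposes a sign-changes test, justified by symmetry when $N_1$ is fixed and $N_0\to\infty$, and without symmetry when $r>\max\{k/2,2\}$. These are sufficient conditions for particular procedures. They leave open how many controls the problem itself requires.

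For smaller pools, the literature offers two routes. The first is to assume more smoothness and correct the bias (Abadie and Imbens, 2011; Lin et al., 2023; Holzmann and Meister, 2024). Coverage then depends on the added assumption.

The second is to keep the Lipschitz assumption and widen the interval by the worst-case bias, as in Armstrong and Kolesár (2021). With $N$ observations in groups of comparable size, they show that an interval with coverage conditional on the covariates and treatments cannot shrink faster than $N^{-1/k}$, even when the regression function is zero. For unconditional coverage, the lower bound of Robins et al. (2009) rules out uniformly root-$N$ intervals once $k>2$, unless the propensity score is restricted.

In this paper, we ask for coverage under the weak assumptions and for short length when the distribution happens to be smoother. We find the optimal length, with a lower bound that holds at each interior distribution separately. We also find a necessary and sufficient condition for honesty to have no first-order cost. In the Lipschitz case, no surplus of controls is needed if $k\le3$. If $k\ge4$, the exact requirement is $N_0\gg N_1^{1+k/4}$. The exponent therefore jumps from one to two at $k=4$, and for large $k$ it is about half of the exponent in AI.

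The intuition is that bias requires two things at the same spatial scale: unmodeled variation in $\mu_0$, and unmodeled variation in the propensity odds. The first can be detected by comparing controls with each other, and the second by comparing treated observations with each other. A typical treated observation is at distance $N_0^{-1/k}$ from its nearest control, but the closest pairs of controls are at distance $N_0^{-2/k}$. A large pool is thus informative about $\mu_0$ at scales well below the matching discrepancy.

Several ingredients come from earlier work. Bounding an estimator's $L_2$ error with a U-statistic is the basis of adaptive confidence balls (Juditsky and Lambert-Lacroix, 2003; Robins and van der Vaart, 2006). Liu et al. (2020) use U-statistics to assess the projected bias of doubly robust estimators. Because they avoid smoothness assumptions, they can detect undercoverage but cannot guarantee coverage. Our sum over scales resembles the tests for earth mover's distance of Do Ba et al. (2011).

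Our main lower bound compares one distribution with a mixture, following Ingster (1987) and Birgé and Massart (1995). Robins et al. (2009) turned to two mixtures because that comparison appeared too weak for minimax bounds. We identify a question for which it is exact. To our knowledge, the optimal length and the efficiency threshold are new, even when $N_0=N_1$. See Alvarez et al. (2025) for a survey of inference with few treated units, and Jin (2026) for recent results on matching without adjustment.

Section 2 describes the setting, and Section 3 states the main results. Section 4 constructs the interval and the sign-changes test. Section 5 compares the different requirements on $N_0$, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setting and Notation

Let $W$ be a binary treatment, $Y(0)$ and $Y(1)$ the potential outcomes, $Y=Y(W)$ the observed outcome, and $X\in[0,1]^k$ the covariates. Let $f_w$ be the density of $X$ given $W=w$. Let $\mu_w(x)$ and $v_w(x)$ be the mean and variance of $Y$ given $X=x$ and $W=w$. The ratio $\omega=f_1/f_0$ is proportional to the propensity odds.

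**Assumption 2.1 (Sample).** *We observe independent random samples of sizes $N_1$ and $N_0$ from the laws of $(Y,X)$ given $W=1$ and given $W=0$. They are indexed by $\mathcal I_1$ and $\mathcal I_0$, and $N_0\ge N_1\ge3$.*

**Assumption 2.2 (Conditional independence).** *$Y(0)$ is independent of $W$ given $X$.*

For $q>0$, let $\mathcal H(q,L)$ be the set of functions on $[0,1]^k$ whose partial derivatives of orders $0,\dots,\lceil q\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil q\rceil-1$ are Hölder continuous with exponent $q-\lceil q\rceil+1$ and constant $L$. Let $\mathcal H(0,L)$ be the set of measurable functions bounded by $L$. The researcher specifies $\beta>0$, $\gamma\ge0$ and $L>1$.

**Assumption 2.3 (Distribution of covariates).** *$1/L\le f_0\le L$ and $\omega\in\mathcal H(\gamma,L)$.*

**Assumption 2.4 (Distribution of outcomes).** *$|Y|\le1$ and $\mu_0\in\mathcal H(\beta,L)$.*

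The leading case is $\beta=1$ and $\gamma=0$, which imposes a Lipschitz bound on $\mu_0$ and only an overlap bound on $\omega$. We never assume that $f_0$, $\mu_1$ or $v_w$ is smooth.

Let $\mathcal P$ be the set of laws of the observed data that satisfy these assumptions. For $P\in\mathcal P$, the ATT is

$$\tau(P)=\mathbb E[Y(1)-Y(0)\mid W=1]=\mathbb E[Y-\mu_0(X)\mid W=1].$$

Fix $\alpha\in(0,1/2)$. An interval $\mathcal C$, with length $|\mathcal C|$, is **honest** if $P(\tau(P)\in\mathcal C)\ge1-\alpha$ for every $P\in\mathcal P$.

Write $s=\beta+\gamma$, and fix an arbitrary constant $\bar L$. We use two subsets of $\mathcal P$.

- A law is **regular** if $\mu_0,\omega\in\mathcal H(2s,\bar L)$. In the leading case, this says that both functions have Lipschitz gradients.
- A law is **interior** if $\mu_0\in\mathcal H(\beta,L')$ and $\omega\in\mathcal H(\gamma,L')$ for some $L'<L$, and $\omega$, $v_0$ and $v_1$ are bounded away from zero.

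One law that is both regular and interior is $P^\circ$. Under $P^\circ$, in both groups, $X$ is uniform and $Y$ is an independent fair sign.

Our benchmark is the infeasible estimator

$$\tilde\tau=\frac1{N_1}\sum_{i\in\mathcal I_1}\{Y_i-\mu_0(X_i)\}-\frac1{N_0}\sum_{j\in\mathcal I_0}\omega(X_j)\{Y_j-\mu_0(X_j)\}.$$

Its variance $V^*$ is the two-sample form of the efficiency bound of Hahn (1998). As $N_1\to\infty$, we call a sequence of intervals **efficient at $P$** if its endpoints are

$$\tilde\tau\pm z\sqrt{V^*}+o_P(N_1^{-1/2}),\qquad z=\Phi^{-1}(1-\alpha/2).$$

If $N_0/N_1\to\infty$, the second sum in $\tilde\tau$ is negligible. An efficient interval then agrees to first order with the one we would report with infinitely many controls.

Throughout, $c$ and $C$ are positive constants that do not depend on $(N_1,N_0)$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

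## 3 Optimal Length and the Number of Controls

Define

$$K_0=N_0^{\frac{2k}{4\beta+k}},\qquad K_1=N_1^{\frac{2k}{4\gamma+k}},\qquad \Delta=\max(K_0,K_1)^{-s/k}=\min\Big\{N_1^{-\frac{2s}{4\gamma+k}},\,N_0^{-\frac{2s}{4\beta+k}}\Big\}.$$

Set $\Lambda=1$, except in two boundary cases. If $k=4\gamma$ and $K_1\le K_0$, or if $k=4\beta$ and $K_0<K_1$, set $\Lambda=(1+|\log(K_0/K_1)|)^2$.

**Proposition 3.1.**

*(1) For every interior $P$ there is a $c>0$ such that, at all sample sizes, every honest interval satisfies*
$$\mathbb E_P|\mathcal C|\ge c\,(N_1^{-1/2}+\Delta).$$

*(2) There is an honest interval that satisfies, at all sample sizes and uniformly over regular $P$,*
$$\mathbb E_P|\mathcal C|\le C\,(N_1^{-1/2}+\Lambda\Delta).$$

*(3) Let $N_1\to\infty$. If $\sqrt{N_1}\,\Lambda\Delta\to0$, then one sequence of honest intervals is efficient at every regular law. If $\sqrt{N_1}\,\Delta\not\to0$, then no sequence of honest intervals is efficient at any interior law. When $k\ne4\gamma$, exactly one of these two conditions holds.*

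To interpret the result, divide the covariate space into $K$ equal cubes. Assumption 2.4 allows $\mu_0$ to oscillate within them by $K^{-\beta/k}$, and the controls can detect such oscillation as long as $K\ll K_0$. Similarly, oscillation of $\omega$ by $K^{-\gamma/k}$ can be detected as long as $K\ll K_1$. Both can go unnoticed only when $K\gtrsim\max(K_0,K_1)$, and their product is then at most of order $\Delta$.

**Remark 3.1.** In the leading case, $\Delta=\min\{N_1^{-2/k},N_0^{-2/(4+k)}\}$. Honest and efficient inference at regular laws is therefore always possible if $k\le3$. If $k\ge4$, it is possible if and only if
$$N_0/N_1^{1+k/4}\to\infty .$$
For $k>4$, adding controls does not improve the rate until $N_0$ reaches $N_1^{1+4/k}$.

The next two results describe where the exponent $k/2$ of AI is unavoidable. The first extends the lower bound of Robins et al. (2009) to unequal sample sizes.

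**Proposition 3.2.** *Every honest interval satisfies $\sup_{P\in\mathcal P}\mathbb E_P|\mathcal C|\ge c\,(N_0N_1)^{-s/(2s+k)}$.*

This bound is a weighted geometric mean of the two terms whose minimum is $\Delta$. In the leading case, it shows that root-$N_1$ length at *all* laws requires $N_0\gtrsim N_1^{k/2}$. With fewer controls, an honest interval must be wider at some rough laws, although it need not be wider at regular ones.

The second result concerns overlap. For $\gamma=0$, let $\mathcal P_\infty$ be the larger model in which $\omega$ is bounded, but not by a known constant.

**Proposition 3.3.** *Let $\gamma=0$, $k\ge4\beta$ and $N_1\to\infty$. If a sequence of intervals has coverage at least $1-\alpha$ on $\mathcal P_\infty$ and is efficient at $P^\circ$, then $N_0/N_1^{k/(2\beta)}\to\infty$.*

For $k>4\beta$, knowing an overlap bound thus changes the required exponent. Without it, the treated population might be concentrated on a set so small that roughness there leaves no trace among the controls.

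**Remark 3.2.** Proposition 3.1 does not conflict with the limits to adaptation in Low (1997) and Armstrong and Kolesár (2021). Those results concern a known linear functional of the unknown function. In particular, with conditional coverage the least favorable $\mu_0$ can place its bumps at the realized treated covariates. Our coverage is over repeated samples, so $\mu_0$ is fixed before the covariates are drawn.

## 4 Inference

### 4.1 An interval that bounds its own bias

Write $\langle u,v\rangle=\int uvf_0$ and $\|u\|^2=\langle u,u\rangle$. Fix $\eta\in(0,\alpha/3)$. From group $w$, set aside $\lceil\eta N_w\rceil$ pilot observations. This leaves main samples of sizes $n_0\ge n_1\ge2$.

Use the pilot data to construct any estimators $\hat\mu\in\mathcal H(\beta,L)$ and $\hat\omega\in\mathcal H(\gamma,L)$. These sets are closed and convex in $L_2(dx)$. Estimators based on matching, regression or any other method can therefore be projected onto them without increasing their $L_2(dx)$ error. Denote the errors by
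$$g_0=\mu_0-\hat\mu,\qquad g_1=\omega-\hat\omega .$$

In the main samples, let $U_i=Y_i-\hat\mu(X_i)$ for the treated and $U_j=\hat\omega(X_j)\{Y_j-\hat\mu(X_j)\}$ for the controls. Let $\bar U_w$ and $\hat\sigma_w^2$ be their sample means and unbiased sample variances. We use the doubly robust estimator (Robins et al., 1994)
$$\hat\tau=\bar U_1-\bar U_0,\qquad \hat V=\hat\sigma_1^2/n_1+\hat\sigma_0^2/n_0 .$$
Its bias given the pilot data is
$$\mathbb E[\hat\tau\mid\text{pilot}]-\tau=\int g_0\,\omega f_0-\int g_0\,\hat\omega f_0=\langle g_0,g_1\rangle. \tag{1}$$

We bound (1) one scale at a time. Divide $[0,1]^k$ into $2^{kl}$ equal cubes. Let $\mathcal V_l$ be the space of functions that are polynomials of total degree at most $\lceil2s\rceil-1$ on each cube. These spaces are nested and have dimension $d_l\asymp2^{kl}$. Let $\phi_l(x)\in\mathbb R^{d_l}$ collect a basis of $\mathcal V_l$ that is orthonormal in $L_2(dx)$, with each element supported on one cube.

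Label the main observations in group $w$ as $(Y_{wi},X_{wi})$, in their original order, and define
$$Z_{0i}=\{Y_{0i}-\hat\mu(X_{0i})\}\phi_l(X_{0i}),\qquad Z_{1i}=\phi_l(X_{1i})-\hat\omega(X_{0i})\phi_l(X_{0i}),$$
$$T_{wl}=\frac1{n_w(n_w-1)}\sum_{1\le i\ne j\le n_w}Z_{wi}'Z_{wj}.$$
The statistic $T_{0l}$ measures whether controls in the same cube have similar residuals. The statistic $T_{1l}$ measures whether treated observations share cubes more often than $\hat\omega$ predicts.

Let $l_w=\lceil k^{-1}\log_2K_w\rceil$, $\underline l=\min(l_0,l_1)$ and $\bar l=\max(l_0,l_1)$. For $\underline l\le l\le\bar l$, set $\nu_l=1+\min(l-\underline l,\bar l-l)$ and $p_l=\eta/(8\nu_l^2)$. With $x^+=\max(x,0)$, define
$$A_{wl}=\min\Big\{2L,\ \sqrt{L\,T_{wl}^+}+\frac{6L^2d_l^{1/4}}{\sqrt{n_wp_l}}\Big\},\qquad b_{0l}=2L(k2^{-l})^\beta,\qquad b_{1l}=2L(k2^{-l})^\gamma .$$
Here $A_{wl}$ is a data-based bound on the part of $g_w$ that lies in $\mathcal V_l$, and $b_{wl}$ is the bound that our assumptions give on the rest. The bias bound is
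$$B=\min_{\underline l\le j\le\bar l}\Big\{A_{0j}A_{1j}+\sum_{l=j+1}^{\bar l}\min\big(A_{0l}\,b_{1,l-1},\ A_{1l}\,b_{0,l-1}\big)\Big\}+b_{0\bar l}\,b_{1\bar l}. \tag{2}$$

Finally, let $z_\eta=\Phi^{-1}(1-(\alpha-3\eta)/2)$ and $c_\eta=L^2\{12z_\eta\sqrt{\log(2/\eta)}+8\eta^{-3/2}\}$. The interval is
$$\mathcal C_\eta=\Big[\hat\tau\pm\Big(z_\eta\sqrt{\hat V}+\frac{c_\eta}{n_1}+B\Big)\Big].$$
The term $c_\eta/n_1$ corrects the normal approximation, in the spirit of Romano and Wolf (2000) and Derumigny et al. (2025).

**Proposition 4.1.**

*(1) For any pilot estimators, $\mathcal C_\eta$ is honest.*

*(2) Suppose that, uniformly over a subset of $\mathcal P$,*
$$\mathbb E\|g_w\|^2\lesssim e_w^2,\qquad e_w=N_w^{-2s/(4s+k)},\qquad w=0,1. \tag{3}$$
*Let $\theta=4\gamma/(4\gamma+k)$. Then, for some $\epsilon>0$ depending only on $(\beta,\gamma,k)$, and uniformly over that subset,*
$$\mathbb EB\lesssim\Lambda\Delta+N_1^{-\theta/2}\Delta^{1-\theta}+N_1^{-1/2-\epsilon}.$$

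Lemma A.2 gives pilot estimators that satisfy (3) at all regular laws and do not use $\bar L$.

**Remark 4.1.** Regularity is used only to obtain (3). A researcher may instead fit parametric models for $\mu_0$ and $\omega$. If the models are correct and are estimated at the usual rate, then (3) holds. If they are wrong, the interval still covers.

### 4.2 A sign-changes test with finitely many controls

When $N_1$ is very small, the correction $c_\eta/n_1$ is large, and it is natural to rely on symmetry as in Ferman (2021). In this subsection, we allow any $N_1\ge1$ and $N_0\ge3$.

**Assumption 4.1 (Symmetry).** *Given $W=1$, the law of $Y-\mu_0(X)$ is symmetric about $\tau$.*

Construct $\hat\mu$ from the pilot controls only, and compute $A_{0l_0}$ with $p_{l_0}=\eta/8$. To test $H_0:\tau=\tau_0$, let $D_i=Y_i-\hat\mu(X_i)-\tau_0$ for all $i\in\mathcal I_1$, and let $S(D)=|N_1^{-1}\sum_iD_i|$. Let $q(D)$ be the $\lceil2^{N_1}(1-\alpha+2\eta)\rceil$-th smallest value of $S$ over the $2^{N_1}$ sign changes of $D$. We reject if
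$$S(D)>q(D)+\varrho,\qquad \varrho=2\sqrt L\,(A_{0l_0}+b_{0l_0})/\eta .$$

**Proposition 4.2.** *Under Assumptions 2.1–2.4 and 4.1, this test has level $\alpha$ at every sample size and for any pilot estimator. If (3) holds for $w=0$, then $\mathbb E\varrho\lesssim N_0^{-2\beta/(4\beta+k)}$. In that case, with $N_1$ and $P$ fixed and $N_0\to\infty$, the limit inferior of its power is at least the power of the level $\alpha-2\eta$ sign-changes test that uses the true $\mu_0$.*

If $2^{N_1}\alpha$ is not an integer and $\eta$ is small, that infeasible test is the same at levels $\alpha-2\eta$ and $\alpha$. Validity does not depend on whether treated observations share controls.

## 5 Comparing Alternative Requirements

Table 1 considers $\beta=1$ and $N_0\asymp N_1^r$. It reports the infimum of the exponents $r\ge1$ allowed by each result.

**Table 1: Required growth of the control sample**

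| | $k=2$ | $k=3$ | $k=4$ | $k=8$ | $k=12$ |
|---|---|---|---|---|---|
| Sign-changes test, Ferman (2021) | 2 | 2 | 2 | 4 | 6 |
| Nearest-neighbor matching, AI | 1 | 1.5 | 2 | 4 | 6 |
| Honest, and efficient at regular laws, $\gamma=0$ | 1 | 1 | 2 | 3 | 4 |
| Honest, and efficient at regular laws, $\gamma=1$ | 1 | 1 | 1 | 1.5 | 2 |

By Proposition 3.1, the last two rows cannot be improved. By Proposition 3.2, the second row cannot be improved for $\gamma=0$ if we insist on root-$N_1$ length at every law.

Suppose that only a Lipschitz bound and an overlap bound are credible. Above the second row, the matching bias can be ignored. Between the third row and the second, it can be bounded from the data, at no first-order cost at regular laws. Below the third row, no honest interval has root-$N_1$ expected length at any interior law, however smooth.

## 6 Conclusion

We derive the optimal length of honest intervals for the ATT at smooth distributions, and the number of controls at which honesty has no first-order cost. A large pool of controls supplies close matches, and it also supplies evidence on how much imperfect matches can matter. Using that evidence can lower the required size of the pool by a power of $N_1$.

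Our results have three limitations. The explicit constants were chosen to simplify the proofs and are conservative, so we make no claim about length in samples of moderate size. A logarithmic gap remains in the two boundary cases. Finally, we do not determine the optimal length for smoothness classes between $\mathcal P$ and the regular laws.

# Appendix

## A Proof of Main Results

### A.1 Lemmas

Lemma A.1 justifies the bounds $A_{wl}$, Lemma A.2 constructs pilot estimators, and Lemma A.3 constructs the alternatives used in the lower bounds.

Let $\Pi_l$ be the orthogonal projection onto $\mathcal V_l$ for the inner product $\langle\cdot,\cdot\rangle$. It depends on $f_0$ and is used only in the proofs. For $0\le q\le2s$ and $u\in\mathcal H(q,M)$, Taylor expansion on each cube gives an element of $\mathcal V_l$ within $M(k2^{-l})^q$ of $u$ in the supremum norm. For $q=0$, take the zero function. Since $g_0\in\mathcal H(\beta,2L)$ and $g_1\in\mathcal H(\gamma,2L)$, it follows that
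$$\|u-\Pi_lu\|\le M(k2^{-l})^q,\qquad \|g_w-\Pi_lg_w\|\le b_{wl}. \tag{4}$$

**Lemma A.1.** *Let $P\in\mathcal P$, and condition on the pilot data. For each $w$ and $l$, we have $\|\Pi_lg_w\|\le A_{wl}$ with probability at least $1-p_l$. Moreover,*
$$\mathbb E[A_{wl}^2\mid\text{pilot}]\lesssim\|g_w\|^2+\nu_l^2\,2^{kl/2}/N_w .$$

**Proof.** The vectors $Z_{wi}$ are iid with mean $\zeta=\int g_w\phi_lf_0$. We have $f_0\le L$, $f_1\le L^2$, $|\hat\omega|\le L$ and $|Y-\hat\mu|\le2L$. By orthonormality, their covariance matrix therefore satisfies $\Sigma\preceq4L^3I$.

Write $n=n_w$, $T=T_{wl}$ and $u^2=4L^3\sqrt{d_l}/n$. Then $\mathbb ET=|\zeta|^2$, and the Hoeffding decomposition gives
$$\operatorname{Var}T=\frac{4\zeta'\Sigma\zeta}{n}+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le4u^2|\zeta|^2+4u^4 .$$
Put $v=u/\sqrt{p_l}\ge u$. By Chebyshev's inequality, with probability at least $1-p_l$,
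$$|\zeta|^2\le T^++2v|\zeta|+2v^2,\qquad\text{and hence}\qquad|\zeta|\le\sqrt{T^+}+3v .$$

The Gram matrix $G=\int\phi_l\phi_l'f_0$ satisfies $G\succeq L^{-1}I$, so $\|\Pi_lg_w\|^2=\zeta'G^{-1}\zeta\le L|\zeta|^2$. Also, $\|\Pi_lg_w\|\le2L$. This proves the first claim.

For the second, $\mathbb ET^+\le|\zeta|^2+\sqrt{\operatorname{Var}T}\le2|\zeta|^2+3u^2$. By Bessel's inequality, $|\zeta|^2\le\int g_w^2f_0^2\le L\|g_w\|^2$. ∎

**Lemma A.2.** *There are pilot estimators that satisfy (3) uniformly over regular laws, with $\hat\mu$ depending only on controls.*

**Proof.** Let $u=\mu_0$ if $w=0$, and $u=\omega$ if $w=1$. Choose $l$ such that $K=2^{kl}\asymp N_w^{k/(4s+k)}$. For a cube $Q$, let $\phi_Q$ collect the basis functions supported on $Q$, so that $|\phi_Q|^2\lesssim K$. The coefficient vector of $\Pi_lu$ on $Q$ is $\xi_Q=G_Q^{-1}h_Q$, where
$$G_Q=\int\phi_Q\phi_Q'f_0,\qquad h_Q=\int u\,\phi_Qf_0 .$$
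Bessel's inequality gives $|\xi_Q|^2\lesssim1/K$.

Let $\hat h_Q$ be the average of $Y\phi_Q(X)$ over the pilot controls if $w=0$, and the average of $\phi_Q(X)$ over the pilot treated if $w=1$. Then $\mathbb E|\hat h_Q-h_Q|^2\lesssim1/N_w$.

Let $\hat G_Q$ be the average of $\phi_Q\phi_Q'$ over the pilot controls, with eigenvalues below $1/L$ raised to $1/L$. This operation is the Frobenius projection onto a convex set containing $G_Q$. Hence $\mathbb E\|\hat G_Q-G_Q\|_F^2\lesssim K/N_0$.

For $\hat\xi_Q=\hat G_Q^{-1}\hat h_Q$, we have
$$\hat\xi_Q-\xi_Q=\hat G_Q^{-1}\{\hat h_Q-h_Q+(G_Q-\hat G_Q)\xi_Q\},$$
so $\mathbb E\sum_Q|\hat\xi_Q-\xi_Q|^2\lesssim K/N_w$. By (4), the resulting estimator of $u$ has mean squared error $\lesssim K/N_w+K^{-4s/k}\asymp e_w^2$. Projecting it onto $\mathcal H(\beta,L)$ or $\mathcal H(\gamma,L)$ preserves this bound, because $\|\cdot\|$ is equivalent to the $L_2(dx)$ norm. ∎

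For the lower bounds, fix a nonzero, nonnegative, infinitely differentiable function $\psi^+$ and a translate $\psi^-$ of it, with disjoint supports inside $(0,1)^k$. Divide $[0,1]^k$ into $K=J^k$ equal cubes $Q$ with lower corners $x_Q$. Define
$$\psi_Q(x)=\psi^+(J(x-x_Q))-\kappa_Q\,\psi^-(J(x-x_Q)),\qquad \Psi_\lambda=\sum_Q\lambda_Q\psi_Q,$$
where $\kappa_Q\in[L^{-2},L^2]$ is chosen so that $\int\psi_Qf_0=0$. Then $\|\psi_Q\|^2\asymp1/K$. If all $|\lambda_Q|\le1$, then $\Psi_\lambda\in\mathcal H(q,CJ^q)$ for $q\in\{0,\beta,\gamma\}$. For $t>0$, write
$$a_0=tJ^{-\beta},\qquad a_1=tJ^{-\gamma}.$$

**Lemma A.3.** *Let $P$ be interior, and let $\tilde\tau$ be built from the functions $\mu_0$ and $\omega$ of $P$. Take $J=\lceil\max(K_0,K_1)^{1/k}\rceil$. There is a $t_0>0$ such that, for $t\le t_0$, there are laws $P_\lambda\in\mathcal P$, $\lambda\in\{-1,1\}^K$, and a number $\delta\asymp a_0a_1\asymp t^2\Delta$ with the following properties when $\lambda$ is uniform.*

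*(i) $\mathbb E_{P_\lambda}\tilde\tau=\tau(P_\lambda)+\delta$ for every $\lambda$.*

*(ii) For a bounded function $F(Y,X)$, the difference $\mathbb E_{P_\lambda}[F\mid W=w]-\mathbb E_P[F\mid W=w]$ has mean square at most $C\|F\|_\infty^2a_w^2/K$.*

*(iii) Let $\bar P$ be the mixture over $\lambda$ of the laws of the full sample. Its likelihood ratio $R$ with respect to $P$ satisfies $\mathbb E_PR^2\le\exp(Ct^4)$.*

*The constants do not depend on $t$.*

**Proof.** Give one control and one treated observation, respectively, the likelihood ratios
$$1+a_0\Psi_\lambda(x)\frac{y-\mu_0(x)}{v_0(x)}\qquad\text{and}\qquad1+\frac{a_1\Psi_\lambda(x)}{\omega(x)} .$$
Both have mean one, and both are positive for small $t$. They leave $f_0$ unchanged, and replace $(\mu_0,\omega)$ by $(\mu_0+a_0\Psi_\lambda,\ \omega+a_1\Psi_\lambda)$. Since $P$ is interior, $P_\lambda\in\mathcal P$ for small $t$.

The calculation in (1) gives (i), with $\delta=a_0a_1\sum_Q\|\psi_Q\|^2$. The difference in (ii) has the form $\sum_Q\lambda_Qh_Q$ with $|h_Q|\le C\|F\|_\infty a_w/K$, which proves (ii).

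For (iii), let $\lambda'$ be an independent copy of $\lambda$. Put $u_{0Q}=\int\psi_Q^2f_0/v_0$ and $u_{1Q}=\int\psi_Q^2f_0/\omega$, both at most $C/K$. Then
$$\mathbb E_PR^2=\mathbb E\prod_{w=0}^1\Big(1+a_w^2\sum_Q\lambda_Q\lambda_Q'u_{wQ}\Big)^{N_w}\le\prod_Q\cosh\Big(\sum_{w}N_wa_w^2u_{wQ}\Big).$$
Since $K\ge K_w$, we have $N_wa_w^2\le t^2\sqrt K$. The bound $\cosh x\le e^{x^2/2}$ completes the proof. ∎

### A.2 Proof of Proposition 4.1

**Part 1.** Condition on the pilot data. Since $2\sum_lp_l\le\eta$, Lemma A.1 shows that, with probability at least $1-\eta$, we have $\|\Pi_lg_w\|\le A_{wl}$ for all $w$ and $l$. Because the spaces are nested, for each $j$,
$$\langle g_0,g_1\rangle=\langle\Pi_jg_0,\Pi_jg_1\rangle+\sum_{l=j+1}^{\bar l}\big\langle(\Pi_l-\Pi_{l-1})g_0,(\Pi_l-\Pi_{l-1})g_1\big\rangle+\langle g_0-\Pi_{\bar l}g_0,\ g_1-\Pi_{\bar l}g_1\rangle .$$
Moreover, $\|(\Pi_l-\Pi_{l-1})g_w\|$ is at most both $\|\Pi_lg_w\|$ and $\|g_w-\Pi_{l-1}g_w\|$. The Cauchy–Schwarz inequality and (4) give
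$$P\big(|\langle g_0,g_1\rangle|>B\big)\le\eta. \tag{5}$$

By (1), $E=\hat\tau-\tau-\langle g_0,g_1\rangle$ is a sum of independent centered terms, each bounded by $4L^2/n_1$. Let $V$ be its variance. If $\sqrt V\ge8L^2/(\eta n_1)$, the Berry–Esseen theorem, with constant at most one, gives $P(|E|>z_\eta\sqrt V)\le\alpha-2\eta$. Otherwise, Chebyshev's inequality gives $P(|E|>8L^2\eta^{-3/2}/n_1)\le\eta<\alpha-2\eta$. In either case,
$$P\big(|E|>z_\eta\sqrt V+8L^2\eta^{-3/2}/n_1\big)\le\alpha-2\eta. \tag{6}$$

Theorem 10 of Maurer and Pontil (2009) states the following. For $n\ge2$ iid variables in $[0,1]$, the standard deviation exceeds the sample standard deviation by more than $\sqrt{2\log(1/p)/(n-1)}$ with probability at most $p$. Apply this to each group with $p=\eta/2$, noting that the $U$'s lie in an interval of length $4L^2$. With probability at least $1-\eta$,
$$\sqrt V\le\sqrt{\hat V}+12L^2\sqrt{\log(2/\eta)}/n_1 .$$
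Together with (5) and (6), this bounds the probability of noncoverage by $\alpha$.

**Part 2.** The definitions of $K_w$, and the fact that $s\ge\max(\beta,\gamma)$, give
$$e_0\le K_0^{-\beta/k}=K_0^{1/4}N_0^{-1/2},\qquad e_1\le K_1^{-\gamma/k}=K_1^{1/4}N_1^{-1/2}. \tag{7}$$
Lemma A.1 and (3) give
$$(\mathbb EA_{wl}^2)^{1/2}\lesssim e_w+\nu_l2^{kl/4}N_w^{-1/2}. \tag{8}$$
The last term of (2) is of order $\Delta$. We also use that
$$\sum_{l=\underline l}^{\bar l}\nu_l2^{al}\lesssim\max(2^{a\underline l},2^{a\bar l})\quad\text{if }a\ne0,\qquad\sum_{l=\underline l}^{\bar l}\nu_l\le(1+\bar l-\underline l)^2. \tag{9}$$

*Case 1: $K_1\le K_0$ and $\gamma=0$.* Take $j=l_0$ in (2), and use $A_{1j}\le2L$. By (7) and (8), $\mathbb EB\lesssim K_0^{-\beta/k}=\Delta$.

*Case 2: $K_1\le K_0$ and $\gamma>0$.* Take $j=l_1$, and use the first entry of each inner minimum in (2). Since $(\mathbb EA_{1l_1}^2)^{1/2}\lesssim K_1^{-\gamma/k}$, the Cauchy–Schwarz inequality and (8) give
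$$\mathbb EB\lesssim\Delta+K_1^{-\gamma/k}e_0+N_0^{-1/2}\sum_{l=l_1}^{l_0}\nu_l2^{l(k/4-\gamma)} .$$
By (7), $N_0^{-1/2}K_0^{1/4-\gamma/k}=\Delta$. By (9), the last term is therefore $\lesssim\Lambda\Delta$ if $k\ge4\gamma$. If $k<4\gamma$, it is $\lesssim N_0^{-1/2}K_1^{1/4-\gamma/k}\le N_1^{-1/2-\epsilon}$.

For the middle term, $K_1^{-\gamma/k}=N_1^{-\theta/2}$. In this case $\Delta=N_0^{-2s/(4\beta+k)}$, and
$$\frac{1-\theta}{4\beta+k}=\frac{k}{(4\beta+k)(4\gamma+k)}\le\frac1{4s+k}.$$
Hence $e_0\le\Delta^{1-\theta}$.

*Case 3: $K_0<K_1$.* Take $j=l_0$, and use the second entry of each inner minimum. Since $N_1\le N_0$,
$$e_1\le N_1^{-2\beta/(4\beta+k)}=N_1^{k/(8\beta+2k)}N_1^{-1/2}\le K_0^{1/4}N_1^{-1/2}.$$
The term $e_1$ in (8) can therefore be dropped for $l\ge l_0$. Also, $(\mathbb EA_{0l_0}^2)^{1/2}\lesssim K_0^{-\beta/k}$. Thus
$$\mathbb EB\lesssim\Delta+N_1^{-1/2}\sum_{l=l_0}^{l_1}\nu_l2^{l(k/4-\beta)} .$$
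By (7) and (9), the last term is $\lesssim\Lambda\Delta$ if $k\ge4\beta$, and $\lesssim N_1^{-1/2-\epsilon}$ if $k<4\beta$. ∎

### A.3 Proof of Proposition 3.1

**Part 1.** First perturb only the treated, using the likelihood ratio $1+tN_1^{-1/2}\{y-\mu_1(x)\}$ for each observation. For small $t$, the new law belongs to $\mathcal P$, and $\tau$ moves by $tN_1^{-1/2}\,\mathbb E[v_1(X)\mid W=1]$. The $\chi^2$ divergence of the full sample is at most $e^{t^2}-1$.

Choose $t$ so that the total variation distance is at most $(1-2\alpha)/2$. Under $P$, an honest interval then contains both values of $\tau$ with probability at least $(1-2\alpha)/2$. Hence $\mathbb E_P|\mathcal C|\ge cN_1^{-1/2}$.

This suffices if $\max(\beta,\gamma)>k/4$, because then $\Delta\le N_1^{-1/2}$. It also suffices when $\max(K_0,K_1)$ is below any fixed constant, because then $N_1$ is bounded and $\Delta\le1$.

In the remaining case, apply Lemma A.3. Fix $t$ so small that $\bar P$ and $P$ are within $(1-2\alpha)/4$ in total variation. Since $\mathbb E_P\tilde\tau=\tau(P)$, properties (i) and (ii) give
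$$\tau(P_\lambda)=\tau(P)-\delta+\rho_\lambda,\qquad\mathbb E\rho_\lambda^2\lesssim\max(a_0,a_1)^2/K .$$
As $\beta,\gamma\le k/4$, Chebyshev's inequality gives
$$\Pr(|\rho_\lambda|>\delta/2)\lesssim\frac1{K\min(a_0,a_1)^2}\le\frac1{t^2\sqrt K}.$$
This probability is at most $(1-2\alpha)/4$ for large $K$.

By honesty, $\mathcal C$ contains a point no larger than $\tau(P)-\delta/2$ with $\bar P$-probability at least $1-\alpha-(1-2\alpha)/4$. Under $P$, it therefore contains both such a point and $\tau(P)$ with probability at least $(1-2\alpha)/2$. Hence $\mathbb E_P|\mathcal C|\ge c\Delta$.

**Part 2.** Use $\mathcal C_\eta$ with a fixed $\eta$ and the pilot estimators of Lemma A.2. We have $\hat V\lesssim1/N_1$ and $N_1^{-\theta/2}\Delta^{1-\theta}\le N_1^{-1/2}+\Delta$. The claim follows from Proposition 4.1.

**Part 3, sufficiency.** Suppose $\sqrt{N_1}\Lambda\Delta\to0$. For each fixed $\eta$, Lemma A.2 and Proposition 4.1 give, uniformly over regular laws,
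$$\sqrt{N_1}\,\mathbb EB+\mathbb E\|g_0\|^2+\mathbb E\|g_1\|^2+c_\eta/\sqrt{N_1}\to0 .$$
We can therefore let $\eta\to0$ slowly enough that this still holds. The intervals remain honest, $z_\eta\to z$, and $n_w/N_w\to1$.

Each $U_i$ differs from the corresponding summand of $\tilde\tau$ by a term whose conditional second moment is $\lesssim\|g_0\|^2+\|g_1\|^2$. Omitting a vanishing fraction of each sample changes $\tilde\tau$ by $o_P(N_1^{-1/2})$. Since all summands are bounded, Chebyshev's inequality gives
$$\hat\tau-\langle g_0,g_1\rangle=\tilde\tau+o_P(N_1^{-1/2}),\qquad\hat V=V^*+o_P(N_1^{-1}).$$
By (5), $\langle g_0,g_1\rangle=o_P(N_1^{-1/2})$. This proves efficiency.

**Part 3, necessity.** Pass to a subsequence on which $\sqrt{N_1}\Delta$ is bounded away from zero. Suppose that honest intervals are efficient at an interior $P$.

Apply Lemma A.3 with $t=t_0\min\{1,(\sqrt{N_1}\Delta)^{-1/2}\}$, so that $\delta\asymp N_1^{-1/2}$. Since $V^*\asymp1/N_1$, we may assume that $\delta/\sqrt{V^*}\to d\in(0,\infty)$.

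Apply (ii) to the summands of $\tilde\tau$ and to their squares. As $K\to\infty$, this shows that $\operatorname{Var}_{P_\lambda}(\tilde\tau)/V^*\to1$ in probability over $\lambda$. By (i) and the Berry–Esseen theorem, under the joint law of $\lambda$ and the data,
$$\{\tilde\tau-\tau(P_\lambda)\}/\sqrt{V^*}\ \overset{d}{\to}\ N(d,1).$$

By (iii) and the Cauchy–Schwarz inequality, events with vanishing $P$-probability have vanishing $\bar P$-probability. The endpoints therefore equal $\tilde\tau\pm z\sqrt{V^*}+o_{\bar P}(N_1^{-1/2})$. Coverage averaged over $\lambda$ then converges to $\Phi(z-d)-\Phi(-z-d)<1-\alpha$, which contradicts honesty.

Finally, let $k\ne4\gamma$. Then $\Lambda>1$ is possible only if $k=4\beta$ and $K_0<K_1$, in which case $\sqrt{N_1}\Delta=1$. Hence $\sqrt{N_1}\Delta\to0$ implies that $\Lambda=1$ eventually. ∎

### A.4 Proof of Proposition 3.2

Let $f_0=1$ and $J=\lceil(N_0N_1)^{1/(2s+k)}\rceil$. Let $\omega=1+a_1\Psi_\lambda$, and let treated outcomes be fair signs independent of $X$. Control outcomes take values in $\{-1,1\}$, with conditional mean $a_0\Psi_\lambda$ in a first family of laws and $-a_0\Psi_\lambda$ in a second.

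For small $t$, all these laws belong to $\mathcal P$. The ATT is $-\delta$ in the first family and $\delta$ in the second, where
$$\delta=a_0a_1\int\Psi_\lambda^2\asymp t^2(N_0N_1)^{-s/(2s+k)} .$$

Mix each family over uniform $\lambda\in\{-1,1\}^K$. The cube memberships of the observations have the same law under both mixtures. Given these memberships, the data in different cubes are independent.

Consider a cube $Q$ with $m_1$ treated observations and $m_0$ controls. Let $p_\pm$ be the joint density of its treated data when $\lambda_Q=\pm1$. Let $q_\pm$ be the joint density of its control data when their conditional mean is $\pm a_0\psi_Q$. The two mixture densities are
$$\tfrac12(p_+q_++p_-q_-)\qquad\text{and}\qquad\tfrac12(p_+q_-+p_-q_+).$$
Their difference is $\frac12(p_+-p_-)(q_+-q_-)$, and their sum is $\frac12(p_++p_-)(q_++q_-)$.

The squared Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ is subadditive over products, and it satisfies $H^2\le\int(p-q)^2/(p+q)\le2H^2$. The squared distance between the two mixtures in this cube is therefore at most
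$$2H^2(p_+,p_-)\,H^2(q_+,q_-)\lesssim m_1m_0\,a_1^2a_0^2 .$$

Summing over cubes and averaging over memberships bounds the total by $CN_0N_1a_0^2a_1^2/K\le Ct^4$. For small fixed $t$, an honest interval thus contains both $\delta$ and $-\delta$ with probability at least $(1-2\alpha)/2$ under the first mixture. ∎

### A.5 Proof of Proposition 3.3

For $k=4\beta$, the claim follows from Proposition 3.1(3), since $\mathcal P\subset\mathcal P_\infty$. Let $k>4\beta$, and suppose that $N_0\lesssim N_1^{k/(2\beta)}$ along a subsequence.

Choose nested grids of $K=J^k\asymp N_1^{k/(2\beta)}$ cubes and $K'\asymp N_1\sqrt K$ larger blocks. Then $K'/N_1^2\to\infty$ and $K/K'\to\infty$. In each block, independently select one cube uniformly and give it a fair sign $\lambda_Q$. Set $\lambda_Q=0$ for the other cubes.

Let $f_0=1$. Let $\omega=(K/K')(1+t\Psi_\lambda)$ on the selected cubes, and $\omega=0$ elsewhere. Treated outcomes are fair signs independent of $X$, and control outcomes are signs with conditional mean $a_0\Psi_\lambda$. For small fixed $t$, these laws belong to $\mathcal P_\infty$. With $\psi=\psi^+-\psi^-$, their common ATT is $-ta_0\int\psi^2$, whose magnitude is of order $N_1^{-1/2}$.

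Every block has treated mass $1/K'$. Hence, with probability tending to one, the treated observations fall in distinct blocks. On this event, the mixture density of the treated data equals their density under $P^\circ$, because $\omega(x)$ has mean one and the blocks are independent.

Given the treated data, the selections remain independent across blocks. Their law is unchanged in blocks that contain no treated observation. Let $x=N_0a_0^2\int\psi^2/K\lesssim1/N_1$. As in Lemma A.3, the conditional second moment of the likelihood ratio of the controls is at most
$$e^{N_1x}\Big\{1+\frac{K'}K(\cosh x-1)\Big\}^{K'}\le\exp\Big(N_1x+\frac{CK'^2x^2}{K}\Big)\le C .$$
Thus events with vanishing $P^\circ$-probability have vanishing probability under the mixture.

The statistic $\tilde\tau$ built from $P^\circ$ is the difference between the two mean outcomes. Outcomes are marginally fair signs under every alternative, so $\tilde\tau$ has the same law as under $P^\circ$. The interval is therefore $\tilde\tau\pm z\sqrt{V^*}$ to first order, with $\tilde\tau/\sqrt{V^*}$ asymptotically standard normal, while $|\tau|/\sqrt{V^*}$ is bounded away from zero. Its average coverage is eventually below $1-\alpha$, a contradiction. ∎

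### A.6 Proof of Proposition 4.2

Let $D_i^*=Y_i-\mu_0(X_i)-\tau_0$ and $\Xi=N_1^{-1}\sum_{i\in\mathcal I_1}|g_0(X_i)|$. Since $D_i=D_i^*+g_0(X_i)$, the statistics computed from $D$ and $D^*$ differ by at most $\Xi$ under every sign change. Hence
$$\big|\{S(D)-q(D)\}-\{S(D^*)-q(D^*)\}\big|\le2\Xi. \tag{10}$$

By Lemma A.1 and (4), $\|g_0\|\le A_{0l_0}+b_{0l_0}$ with probability at least $1-\eta$. Since $\omega\le L$, we have $\mathbb E[\Xi\mid\text{controls}]\le\sqrt L\|g_0\|$. By Markov's inequality, $2\Xi\le\varrho$ with probability at least $1-2\eta$.

On that event, rejection implies $S(D^*)>q(D^*)$. Under $H_0$, the law of $D^*$ is invariant to sign changes, so this inequality has probability at most $\alpha-2\eta$. The test therefore has level $\alpha$.

Under (3), the bound on $\mathbb E\varrho$ follows from (7) and (8), and $\mathbb E\Xi\lesssim e_0$. Both $\varrho$ and $\Xi$ then tend to zero in probability. By (10), the test rejects whenever $S(D^*)-q(D^*)>\varrho+2\Xi$. For fixed $N_1$, the law of $D^*$ does not depend on $N_0$, and the claim about power follows. ∎
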